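# Blind Unbiasing for Scale-invariant Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies multi-reference alignment when each noisy observation is translated and dilated according to unknown distributions. We prove that if the translations are centered and independent of the dilations, then the first two moments of the data determine the signal, including its phase, together with both distributions. This holds for every nonzero compactly supported signal in every dimension. As a consequence, uniformly consistent recovery from $M$ observations with noise level $\sigma\ge1$ is possible if and only if $M/\sigma^4\to\infty$, which is also the threshold without dilations. We then answer a question of Hirn and Little by constructing a representation that is translation and dilation invariant, can be freed of noise by averaging, and determines every signal up to these invariances. It requires no distributional assumption on the translations or dilations. For one-dimensional signals with nonzero integral, two convex programs recover the signal stably from the averaged features.

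## I. Introduction

Multi-reference alignment (MRA) is the problem of recovering a signal from copies that have been displaced by unknown amounts and corrupted by strong noise. It is a simplified model for cryo-electron microscopy, and its basic statistical question is how the sample size $M$ must grow with the noise level $\sigma$. For generic discrete signals the answer is $\sigma^6$ under uniform cyclic shifts [1] and $\sigma^4$ under aperiodic ones [2]. The exponent is twice the number of moments needed to identify the signal; see also [3]. For functions subject to centered translations, Al-Ghattas et al. [4] recover the signal from second-order statistics by means of Kotlarski's identity [5].

Hirn and Little [6], [7] added a random change of scale. We study their model in any dimension, without specifying the dilation distribution. For $a>0$ and $t\in\mathbb R^d$, write
$$f_{a,t}(x)=f\big((x-t)/a\big).$$
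Fix $\Lambda\ge2$. Let $\mathcal F$ be the set of real-valued $f\in L^2(\mathbb R^d)$ that are supported in $\{|x|\le\Lambda\}$ and satisfy $\|f\|_2\le\Lambda$.

**Model 1 (Blind dilation MRA).** For an unknown $f\in\mathcal F$, one observes
$$y_j=f_{a_j,t_j}+\varepsilon_j,\qquad 1\le j\le M, \tag{1}$$
on the window $W=[-2\Lambda^2,2\Lambda^2]^d$. All of the following variables are independent.

- (i) The $a_j$ are drawn from an unknown law $\mu$ on $[\Lambda^{-1},\Lambda]$ with mean $1$.
- (ii) The $t_j$ are drawn from an unknown law $\pi$ on $\{|t|\le\Lambda\}$ with mean $0$.
- (iii) The $\varepsilon_j$ are Gaussian white noises on $W$ with known variance $\sigma^2>0$.

The mean in (i) only fixes the scale of $f$. The centering in (ii) is also assumed in [4]. We will show that it can be dropped when the origin lies in the interior of the convex hull of the support of $f$.

Earlier work removes the dilation bias only for special distributions. In [6], finitely many moments of $\mu$ are used to reduce the bias, but some bias remains. For uniform $\mu$, the method of [7] estimates the power spectrum with squared error of order $(\sigma^4/M)^{2/3}$ at high noise, and leaves the phase undetermined. Yin, Little and Hirn [8] estimate the bispectrum for uniform $\mu$, with squared error of order $(\sigma^6/M)^{2/3}$, and invert it numerically. Both [7] and [8] pose the problem of learning a general dilation distribution.

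Our main result is that two moments determine $f$, $\mu$ and $\pi$ (Theorem 1). It requires no smoothness, no genericity, and no nonvanishing Fourier transform. It follows that the sample complexity of Model 1 is exactly $\sigma^4$ (Theorem 3). Thus the whole signal can be recovered, under an unknown dilation law, at the noise exponent that [7] attains for the power spectrum under a uniform one.

Our second result concerns a model with no distributions at all.

**Model 2 (Arbitrary dilation MRA).** One observes (1) with the noise of Model 1. The pairs $(a_j,t_j)$ are unknown and deterministic, subject only to $\Lambda^{-1}\le a_j\le\Lambda$ and $|t_j|\le\Lambda$.

This model calls for invariants. The conclusion of [7] asks whether a representation can be invariant under translation and dilation, allow the noise to be averaged away, and still determine the signal up to these invariances. Extensions to two dimensions are also proposed there. Theorem 2 gives such a representation in every dimension. It is a quotient of two features that are averaged separately, and Proposition 1 shows that a single average cannot work. Theorem 4 gives a stable inversion in dimension one.

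Several ideas come from earlier work. Chandran and Elgar [9] proposed radial integrals of the bispectrum as scale-invariant features. Recovering a probability law up to location and scale from invariant statistics is a classical problem [10], as is inverting the triple correlation of a compactly supported function [11]. The first step in our proof of Theorem 1 is close to the complex-analytic identification argument of [12]. Our first convex program is a multiplicative version of the cross-relation method for blind channel identification [13]. The second is a division-free form of the bispectrum inversion formula in [14].

Section II proves the two uniqueness theorems, and Section III treats finite samples. Section IV describes the convex programs, and Section V lists what remains open. Two analytic lemmas are proved in the appendices.

### Notation

Let $\mathcal S$ be the set of nonzero, real-valued, compactly supported functions in $L^2(\mathbb R^d)$. For signals $f$ and $h$ we write
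$$\phi(z)=\int f(x)e^{z\cdot x}\,dx,\qquad \psi(z)=\int h(x)e^{z\cdot x}\,dx,$$
so that $\widehat f(\omega)=\phi(-i\omega)$. The convex hull of the support of $g$ is $K(g)$. For a measure $\mu$ on $(0,\infty)$ we put $\mu[s]=\int a^s\,d\mu(a)$. The mean over a circle $\Gamma$ is $\operatorname{avg}_\Gamma$.

We fix a frequency ball $\Omega=\{|\omega|\le\varrho\}$. In Sections III and IV, constants $C$ depend only on $d,\Lambda,\varrho$ and may change from line to line.

## II. Infinite sample estimates

We use the following form of Lerch's theorem several times.

**Lemma 1.** Let $g\in L^1(0,\infty)$ have bounded support, and let $s_0\ge0$ and $q>0$. If $\int r^{s_0+jq}g(r)\,dr=0$ for $j=0,1,2,\dots$, then $g=0$.

*Proof.* Polynomials in $r^q$ are uniformly dense in the continuous functions on any interval $[0,R]$. Hence $r^{s_0}g=0$. ∎

### A. Recovery from two moments

In the Laplace transform of the second moment, the translations contribute a factor that depends only on the sum of the two variables. The next lemma shows that the signal and the dilations can never supply a zero of such a factor. Since $f$ may change sign and oscillate arbitrarily near the edge of its support, this is the delicate point of the argument.

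**Lemma 2.** Let $\phi$ be the Laplace transform of a nonzero, compactly supported function in $L^1(\mathbb R)$. Let $\mu$ be a nonzero finite positive measure with compact support in $(0,\infty)$. Then for every $u\in\mathbb C$, the entire function
$$z\longmapsto\int\phi(az)\,\phi\big(a(u-z)\big)\,d\mu(a)$$
is not identically zero.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $f,h\in\mathcal S$. Let $a,b$ be random variables with mean one and values in a compact subset of $(0,\infty)$, and let $t,t'$ be bounded random vectors. Assume that $a$ is independent of $t$, that $b$ is independent of $t'$, and that
$$\mathbb E f_{a,t}=\mathbb E h_{b,t'},\qquad \mathbb E[f_{a,t}\otimes f_{a,t}]=\mathbb E[h_{b,t'}\otimes h_{b,t'}].$$
Put $c=\mathbb Et'-\mathbb Et$. Then:

- (i) $t'$ has the same law as $t+c$.
- (ii) If $c=0$, then $f=h$, and $a$ and $b$ have the same law.
- (iii) If $0$ is an interior point of $K(f)$, then either $c=0$, or $a=b=1$ almost surely and $f=h_{1,c}$.

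*Proof.* Let $\mu$ and $\nu$ be the laws of $a$ and $b$.

*Part (i).* Let $\theta$ be a unit vector such that neither $z\mapsto\phi(z\theta)$ nor $z\mapsto\psi(z\theta)$ vanishes identically. Such vectors are dense in the sphere, because $\phi$ and $\psi$ each have a nonzero homogeneous Taylor polynomial. These two functions of $z$ are the Laplace transforms of the projections of $f$ and $h$ onto $\theta$.

Integrating the second moments against $\exp(z\,\theta\cdot x_1+(u-z)\,\theta\cdot x_2)$ gives
$$\tau_1(u)H_1(u,z)=\tau_2(u)H_2(u,z).$$
Here
$$\tau_1(u)=\mathbb Ee^{u\theta\cdot t},\qquad H_1(u,z)=\int a^{2d}\phi(az\theta)\,\phi(a(u-z)\theta)\,d\mu(a),$$
and $\tau_2,H_2$ are defined in the same way from $t',\psi,\nu$.

Fix $u_0\in\mathbb C$. By Lemma 2 there is a $z$ at which $H_1(u_0,z)$ and $H_2(u_0,z)$ are both nonzero. Hence $\tau_1$ and $\tau_2$ vanish to the same order at $u_0$. Both are entire of exponential type and equal to $1$ at the origin, so Hadamard's theorem gives $\tau_2(u)=e^{\gamma u}\tau_1(u)$. Differentiating at $0$ shows that $\gamma=\theta\cdot c$. By continuity the identity holds for every $\theta$, which proves (i).

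We may now cancel the Laplace transform of the law of $t$ from the transforms of both moments. This gives
$$\mathbb Ef_{a,0}=\mathbb Eh_{b,c},\qquad \mathbb E[f_{a,0}\otimes f_{a,0}]=\mathbb E[h_{b,c}\otimes h_{b,c}]. \tag{2}$$

*Part (ii).* Choose $\theta$ so that the projection of $f$ onto $\theta$ is nonzero on $(0,\infty)$. By Lemma 1, the function
$$G_f(s)=\int(\theta\cdot x)_+^s f(x)\,dx,$$
which is holomorphic for $\operatorname{Re}s>0$, is not identically zero. Define $G_h$ in the same way. Put $\rho(s)=\mu[s]/\nu[s]$, a positive real-analytic function on $\mathbb R$.

Testing (2) with $c=0$ gives, for $s,s'>0$,
$$G_h(s)=\rho(s+d)G_f(s),\qquad G_h(s)G_h(s')=\rho(s+s'+2d)G_f(s)G_f(s').$$
The zeros of $G_f$ are isolated, so $\rho(s+s'+2d)=\rho(s+d)\rho(s'+d)$. By analyticity, $\rho(s+s')=\rho(s)\rho(s')$ on all of $\mathbb R^2$. Since $\rho(1)=1$, the measures $\mu$ and $\nu$ have the same integer moments, and so $\mu=\nu$.

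The first equation in (2) now yields
$$\mu[|\alpha|+d]\int x^\alpha(f-h)\,dx=0$$
for every multi-index $\alpha$. Thus $f=h$.

*Part (iii).* Suppose first that $b=1$ almost surely. By (2), $f_{a,0}$ has zero variance and therefore equals $h_{1,c}$ almost surely. Since $K(f_{a,0})=aK(f)$, the variable $a$ is constant. Thus $a=1$ and $f=h_{1,c}$.

From now on suppose that $\nu$ is not a point mass. Define operators from $L^2(\mu)$ and $L^2(\nu)$ to $L^2(\mathbb R^d)$ by
$$T_1\lambda=\int\lambda(a)f_{a,0}\,d\mu(a),\qquad T_2\lambda=\int\lambda(b)h_{b,c}\,d\nu(b).$$
The second equation in (2) says that $T_1T_1^*=T_2T_2^*$. By the polar decomposition, $T_1$ and $T_2$ have the same range, namely that of $(T_1T_1^*)^{1/2}$.

We claim that for $\lambda\ne0$,
$$K(T_1\lambda)=a_\lambda K(f),\qquad a_\lambda:=\max\operatorname{supp}(\lambda\,d\mu). \tag{3}$$
We use Titchmarsh's theorem: for nonzero distributions on $\mathbb R$ whose supports are bounded above, the maxima of the supports add under convolution. This follows from the compactly supported case [15, Thm. 4.3.3] by cutting off the left tails.

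On almost every ray from the origin, $T_1\lambda$ is the convolution of $f$ with $\lambda\,d\mu$ in the variable $\log|x|$. The outer end of its support on that ray is therefore $a_\lambda$ times the outer end for $f$. Consequently,
$$\operatorname{conv}\big(\operatorname{supp}T_1\lambda\cup\{0\}\big)=a_\lambda\operatorname{conv}\big(\operatorname{supp}f\cup\{0\}\big)=a_\lambda K(f).$$
The origin is interior to this set, so it is not an extreme point and can be omitted on the left. This proves (3).

Take $b_1\in\operatorname{supp}\nu$, and let $g_n$ be the $\nu$-average of $h_{b,c}$ over $|b-b_1|<1/n$. Then $g_n\to h_{b_1,c}$ in $L^2$, and $\operatorname{supp}g_n$ lies within $O(1/n)$ of $\operatorname{supp}h_{b_1,c}$. These two facts imply that $K(g_n)\to c+b_1K(h)$ in the Hausdorff metric.

Each $g_n$ is in the range of $T_2$, hence of $T_1$. By (3), there is a $\kappa_1>0$ with $c+b_1K(h)=\kappa_1K(f)$. Repeating the argument at a second point $b_2\in\operatorname{supp}\nu$, we obtain
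$$\frac{\kappa_1}{b_1}K(f)-\frac c{b_1}=K(h)=\frac{\kappa_2}{b_2}K(f)-\frac c{b_2}.$$
Comparing diameters gives $\kappa_1/b_1=\kappa_2/b_2$. A nonempty compact set is not a nontrivial translate of itself, so $c/b_1=c/b_2$. Hence $c=0$. ∎

**Remark 1.** The proof also applies when $f_{a,t}$ is multiplied by a fixed power of $a$. In particular it covers the $L^1$ normalization of [6]. For a probability density $f$, it says that the joint law of two replicates $(t+aZ_1,\,t+aZ_2)$, with $Z_1,Z_2$ drawn independently from $f$, identifies all three distributions under the stated normalizations.

### B. A complete invariant

We first show that the desired representation cannot be the expectation of a single finite-variance statistic.

**Proposition 1.** Let $\Theta$ be a statistic with $\mathbb E\,\Theta(\varepsilon)^2<\infty$, and put $\Phi(g)=\mathbb E\,\Theta(g+\varepsilon)$. If $f\in\mathcal F$ and $\Phi(f_{a,0})=\Phi(f)$ for all $0<a\le1$, then $\Phi(f)=\Phi(0)$.

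*Proof.* The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$|\Phi(g)-\Phi(0)|^2\le\mathbb E\,\Theta(\varepsilon)^2\,\big(e^{\|g\|_2^2/\sigma^2}-1\big).$$
Take $g=f_{a,0}$ and let $a\to0$, so that $\|g\|_2\to0$. ∎

We therefore use a quotient. For $\operatorname{Re}s\ge0$ and multi-indices $\alpha,\beta$, define
$$D_f(s)=\iint|x_1-x_2|^sf(x_1)f(x_2)\,dx_1dx_2,$$
$$N_f^{\alpha,\beta}(s)=\iiint|x_1-x_2|^s(x_1-x_2)^\alpha(x_1-x_3)^\beta f(x_1)f(x_2)f(x_3)\,dx_1dx_2dx_3 .$$
In polar coordinates, $D_f(s)=\int_0^\infty r^{s+d-1}A_f(r)\,dr$, where $A_f(r)$ is the integral of the autocorrelation of $f$ over directions at distance $r$. The function $A_f$ is continuous and compactly supported, and $A_f(0)>0$ for $f\in\mathcal S$. Thus $D_f$ is holomorphic for $\operatorname{Re}s>-d$, and by Lemma 1 it is not identically zero.

Our representation is the family $R_f$ of meromorphic functions
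$$R_f^{\alpha,\beta}(s)=\frac{N_f^{\alpha,\beta}(s)}{D_f(s+|\alpha|+|\beta|+d)},\qquad\operatorname{Re}s>0. \tag{4}$$
A change of variables gives
$$D_{f_{a,t}}(s)=a^{s+2d}D_f(s),\qquad N^{\alpha,\beta}_{f_{a,t}}(s)=a^{s+|\alpha|+|\beta|+3d}N_f^{\alpha,\beta}(s). \tag{5}$$
The numerator and denominator of (4) therefore acquire the same factor. This remains true if each is averaged over any collection of pairs $(a_j,t_j)$, so *the quotient of the averages is exactly $R_f$*.

**Theorem 2.** For $f,h\in\mathcal S$, one has $R_f=R_h$ if and only if $h=f_{a,t}$ for some $a>0$ and $t\in\mathbb R^d$.

*Proof.* Invariance follows from (5). Conversely, suppose $R_f=R_h$. Write $m_\beta(f)=\int(-x)^\beta f(x)\,dx$. Choose $\beta$ of least order such that $m_\beta(f)$ or $m_\beta(h)$ is nonzero, and put $q=|\beta|+d>0$.

All lower moments vanish, so
$$\int(x_1-x_3)^\beta f(x_3)\,dx_3=m_\beta(f)$$
for every $x_1$, and likewise for $h$. The equality $R_f^{0,\beta}=R_h^{0,\beta}$ becomes
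$$m_\beta(f)\frac{D_f(s)}{D_f(s+q)}=m_\beta(h)\frac{D_h(s)}{D_h(s+q)}. \tag{6}$$
In particular, both moments are nonzero. Since $m_\beta(f_{a,0})=a^qm_\beta(f)$, we may replace $f$ by a dilate and assume $m_\beta(h)=\pm m_\beta(f)$. Then (6) shows that $D_h/D_f$ has period $2q$.

The zeros of $D_f$ are countable, so there is an $s_0>0$ with $D_f(s_0+2qj)\ne0$ for all $j\ge0$. Put $\lambda=D_h(s_0)/D_f(s_0)$. The function $D_h-\lambda D_f$ vanishes on the whole progression $s_0+2qj$. Lemma 1, applied to $r^{d-1}(A_h-\lambda A_f)$, gives $D_h=\lambda D_f$. In particular $\lambda\ne0$. By (4), $N_h^{\alpha,\beta}=\lambda N_f^{\alpha,\beta}$ for all $\alpha,\beta$.

At $s=0$ the numerators have the generating function
$$\sum_{\alpha,\beta}N_f^{\alpha,\beta}(0)\frac{z^\alpha w^\beta}{\alpha!\,\beta!}=\phi(z+w)\phi(-z)\phi(-w). \tag{7}$$
Hence the meromorphic function $r=\psi/\phi$ satisfies $r(z_1)r(z_2)r(-z_1-z_2)=\lambda$. Logarithmic differentiation in $z_1$ gives
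$$(\nabla r/r)(z_1)=(\nabla r/r)(-z_1-z_2),$$
so $\nabla r/r$ is constant. Therefore $\psi=\kappa e^{t\cdot z}\phi$ with $\kappa^3=\lambda$. Both $\kappa$ and $t$ are real, because $\phi$ and $\psi$ are real on $\mathbb R^d$.

Thus $h=\kappa f_{1,t}$. Now $D_h=\lambda D_f$ gives $\kappa^2=\lambda$, and so $\kappa=1$. ∎

**Remark 2.** The degree three in (4) cannot be lowered. Translation-invariant linear and quadratic features depend only on $\widehat f(0)$ and $|\widehat f|^2$, so they do not distinguish $f(x)$ from $f(-x)$. Theorem 1 avoids this obstruction by using the entire second moment, which is not translation invariant.

## III. Finite sample estimates

Fix an orthonormal basis $(e_k)$ of real functions in $L^2(W)$.

### A. Results for blind dilation MRA

As in [7], we measure error on a bounded set of frequencies. Put
$$\ell(f,h)=\|\widehat f-\widehat h\|_{L^2(\Omega)}^2,\qquad \mathcal R(M,\sigma)=\inf_{\widetilde f}\ \sup_{f,\mu,\pi}\ \mathbb E\,\ell(f,\widetilde f).$$
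The infimum is over all estimators, and the supremum is over all parameters of Model 1.

**Theorem 3.** For every $\delta>0$ there is a constant $C_\delta=C_\delta(d,\Lambda,\varrho)$ such that, for all $\sigma\ge1$ and $M\ge1$,
$$C^{-1}\min\Big(1,\frac{\sigma^4}M\Big)\le\mathcal R(M,\sigma)\le\delta+C_\delta\frac{\sigma^4}M .$$
In particular, $\mathcal R(M,\sigma)\to0$ if and only if $M/\sigma^4\to\infty$. The lower bound holds even if it is known that $a_j=1$ for all $j$.

*Proof. Upper bound.* Give $\mathcal F$ the weak topology, and give the two sets of laws the topology of weak convergence. The set $\mathcal P$ of parameters $p=(f,\mu,\pi)$ is then compact and metrizable. The loss $\ell$ is continuous, because weak convergence in $\mathcal F$ implies uniform convergence of Fourier transforms on $\Omega$.

The coordinate $\langle f_{a,t},e_k\rangle=a^d\langle f,e_k(a\cdot+t)\rangle$ is jointly continuous in $(f,a,t)$. Hence the vector
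$$\mathbf m_n(p)=\Big(\mathbb E\langle f_{a,t},e_k\rangle,\ \ \mathbb E\big[\langle f_{a,t},e_k\rangle\langle f_{a,t},e_l\rangle\big]\Big)_{k,l\le n}$$
is continuous in $p$.

If $\mathbf m_n(p)=\mathbf m_n(p')$ for every $n$, then $f=f'$. For nonzero signals this is Theorem 1(ii), and the second moment vanishes only for the zero signal. The compact set $\{(p,p'):\ell(f,f')\ge\delta\}$ is therefore covered by the increasing open sets $\{\mathbf m_n(p)\ne\mathbf m_n(p')\}$. It follows that there are $n$ and $\kappa>0$ such that
$$|\mathbf m_n(p)-\mathbf m_n(p')|\le3\kappa\quad\Longrightarrow\quad\ell(f,f')<\delta. \tag{8}$$

Put $Y_{jk}=\langle y_j,e_k\rangle$. Let $\widetilde{\mathbf m}$ consist of the averages over $j$ of $Y_{jk}$ and of $Y_{jk}Y_{jl}-\sigma^2\mathbf 1_{k=l}$, for $k,l\le n$. This is an unbiased estimator of $\mathbf m_n(p)$, and
$$\mathbb E|\widetilde{\mathbf m}-\mathbf m_n(p)|^2\le Cn^2\sigma^4/M.$$

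Choose a finite subset of $\mathcal P$ whose image is $\kappa$-dense in $\mathbf m_n(\mathcal P)$. Let $\widetilde p$ be a member whose image is closest to $\widetilde{\mathbf m}$, and let $\widetilde f$ be its signal. If $|\widetilde{\mathbf m}-\mathbf m_n(p)|\le\kappa$, then (8) applies to $p$ and $\widetilde p$. Since $\ell$ is bounded on $\mathcal F\times\mathcal F$, Chebyshev's inequality gives
$$\mathbb E\,\ell(f,\widetilde f)\le\delta+Cn^2\kappa^{-2}\sigma^4/M.$$

*Lower bound.* We match first moments, as in [2]. Fix a smooth nonzero $f\ge0$ supported in the unit ball, with $\|f\|_2\le1$. Fix a unit vector $\theta$. For $0<\eta\le1$, put
$$h=\tfrac12(f_{1,\eta\theta}+f_{1,-\eta\theta}),\qquad v=\tfrac12(f_{1,\eta\theta}-f_{1,-\eta\theta}).$$
Consider two parameters, both without dilation. Under the first, the signal is $h$ and there is no translation. Under the second, the signal is $f$ and $t=\pm\eta\theta$ with equal probabilities.

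An observation is $h+\varepsilon$ in the first case and $h\pm v+\varepsilon$ in the second. The Cameron–Martin formula shows that the $\chi^2$ divergence of the second sample law from the first satisfies
$$1+\chi^2=\cosh^M\big(\|v\|_2^2/\sigma^2\big)\le\exp(CM\eta^4/\sigma^4).$$
On the other hand, $\widehat f(0)>0$ implies
$$\ell(f,h)=\int_\Omega\big(1-\cos(\eta\,\theta\cdot\omega)\big)^2|\widehat f(\omega)|^2\,d\omega\ge C^{-1}\eta^4.$$
Take $\eta^4=\min(1,\sigma^4/M)$, so that $\chi^2\le C$. Le Cam's two-point bound [17, Thm. 2.2] then gives $\mathcal R\ge C^{-1}\eta^4$. ∎

**Remark 3.** On a subset of $\mathcal F$ that is bounded in a Sobolev space of positive order, $\|\widehat f\|_{L^2(\Omega^c)}\to0$ uniformly as $\varrho\to\infty$. There, $M/\sigma^4\to\infty$ also gives uniform consistency in $L^2(\mathbb R^d)$. The upper bound also holds without centering the translations, on any weakly compact family of signals with $0\in\operatorname{int}K(f)$. In that case one uses Theorem 1(iii) and the loss $\min_{|c|\le2\Lambda}\ell(f,h_{1,c})$.

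### B. Results for arbitrary dilation MRA

The additive noise is removed from $D$ and $N$ by Wick ordering.

**Lemma 3.** For $k\le3$ and $G\in L^2(W^k)$, there is a statistic $I_G(y)$ with the following property. If $y=g+\varepsilon$ and $\|g\|_2\le\Lambda^{1+d/2}$, then
$$\mathbb EI_G(y)=\int G\,g^{\otimes k},\qquad \operatorname{Var}I_G(y)\le C\|G\|_2^2\max(\sigma^2,\sigma^{2k}).$$

*Proof.* Put $Y_i=\langle y,e_i\rangle$. For $G=e_i$, $e_i\otimes e_j$ and $e_i\otimes e_j\otimes e_l$, take respectively
$$Y_i,\qquad Y_iY_j-\sigma^2\mathbf 1_{i=j},\qquad Y_iY_jY_l-\sigma^2(\mathbf 1_{i=j}Y_l+\mathbf 1_{i=l}Y_j+\mathbf 1_{j=l}Y_i).$$
Extend this definition linearly. Expanding $y=g+\varepsilon$ gives
$$I_G(y)=\sum_{i=0}^k\binom ki\sigma^iJ_i(G_i).$$
Here $G_i$ is the symmetrization of $G$ contracted with $k-i$ copies of $g$, and $J_i$ is the multiple Wiener–Itô integral with respect to $\varepsilon/\sigma$. The terms are orthogonal, and $\mathbb E|J_i(G_i)|^2=i!\|G_i\|_2^2$ [16, Ch. 7]. This proves both claims for finite linear combinations.

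For general $G$, pass to the mean-square limit. The resulting statistic does not depend on $g$, because the laws of $y$ for different $g$ are mutually absolutely continuous. ∎

Let $\widetilde D(s)$ and $\widetilde N^{\alpha,\beta}(s)$ be the averages of $I_G(y_j)$ over $j$, where $G$ is the kernel defining $D(s)$ or $N^{\alpha,\beta}(s)$, restricted to the window. For the rest of the article, $\mu$ is the empirical law of $a_1,\dots,a_M$, and
$$\epsilon^2=\max(\sigma^2,\sigma^6)/M.$$
By (5),
$$\mathbb E\widetilde D(s)=\mu[s+2d]D_f(s),\qquad \mathbb E\widetilde N^{\alpha,\beta}(s)=\mu[s+|\alpha|+|\beta|+3d]N_f^{\alpha,\beta}(s). \tag{9}$$
For real $s\ge0$ we have $\Lambda^{-s}\le\mu[s]\le\Lambda^s$. Lemma 3 therefore gives the following.

**Corollary 1.** Assume Model 2 with $f\ne0$. At every real $s>0$ where the denominator of (4) is nonzero,
$$\frac{\widetilde N^{\alpha,\beta}(s)}{\widetilde D(s+|\alpha|+|\beta|+d)}=R_f^{\alpha,\beta}(s)+O_P(\epsilon)\qquad\text{as }\epsilon\to0,$$
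uniformly over the sequences $(a_j,t_j)$.

## IV. Optimization

We now recover the signal from $\widetilde D$ and $\widetilde N$. In this section $d=1$, and we assume
$$\int f=1,\qquad\int xf=0. \tag{10}$$
Every signal with positive integral has exactly one translated and dilated copy satisfying (10). A negative integral is handled by changing the sign of the data.

Under (10), $D_f(0)=1$ and $N_f^{0,0}=D_f$. By (9), the means of $\widetilde N^{0,0}$ and $\widetilde D$ then satisfy an equation that is linear in $\mu$. To turn it into a loss, let $\Gamma_k=\{s:|s-k|=k\}$, put $L=32\Lambda^6$, and define
$$\|G\|_*^2=\sum_{k\ge0}L^{-2k}\operatorname{avg}_{\Gamma_k}|G|^2 .$$

*First program.* Let $\nu$ minimize, over probability measures on $[\Lambda^{-1},\Lambda]$, the convex quadratic function
$$\mathcal L(\nu)^2=\big\|\nu[s+2]\widetilde N^{0,0}(s)-\nu[s+3]\widetilde D(s)\big\|_*^2+\big|\nu[2]-\widetilde D(0)\big|^2 .$$

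*Second program.* For $\beta=0,1$, put
$$\widetilde P_\beta(z)=\sum_{k\ge0}\frac{\widetilde N^{k,\beta}(0)}{\nu[k+\beta+3]}\frac{z^k}{k!}.$$
Let $\widetilde f$ minimize, over $h\in\mathcal F$ with $\int h=1$, the convex function
$$\max_{|z|\le\varrho+1}\big|\psi'(z)\widetilde P_0(z)-\psi(z)\widetilde P_1(z)\big| .$$

Both minima are attained, by weak compactness. The analysis requires dividing by $D_f$, which may have zeros. The next lemma controls this division.

**Lemma 4.** Let $d=1$, and let $f\in\mathcal F$ satisfy $\int f=1$. For every entire function $E$ and every integer $k\ge0$,
$$|E(k)|\le C^k\big(\operatorname{avg}_{\Gamma_k}|D_fE|^2\big)^{1/2}.$$

*Proof.* See Appendix B. ∎

**Theorem 4.** Assume Model 2, $d=1$ and (10). Then
$$\mathbb E\,\sup_{\omega\in\Omega}\Big|\widehat{\widetilde f}(\omega)-\widehat f(\omega)\Big|^2\le C\,\frac{\max(\sigma^2,\sigma^6)}M,$$
where $C$ depends only on $\Lambda$ and $\varrho$.

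*Proof.* Write $\Delta D=\widetilde D-\mathbb E\widetilde D$ and $\Delta N=\widetilde N-\mathbb E\widetilde N$. Let $\mathcal L_0$ be the function $\mathcal L$ with the statistics replaced by their means. For every admissible measure, $|\mathcal L-\mathcal L_0|\le\xi$, where
$$\xi=\big\|\Lambda^{\operatorname{Re}s+3}\big(|\Delta N^{0,0}(s)|+|\Delta D(s)|\big)\big\|_*+|\Delta D(0)| .$$
For $s\in\Gamma_k$ and $x_1,x_2\in W$, we have $(\Lambda|x_1-x_2|)^{\operatorname{Re}s}\le(L/2)^k$. Lemma 3 therefore gives $\mathbb E\xi^2\le C\epsilon^2$.

Since $\mathcal L_0(\mu)=0$, the minimizer satisfies $\mathcal L_0(\nu)\le2\xi$. By (9),
$$\mathcal L_0(\nu)^2=\|D_fE\|_*^2+|\nu[2]-\mu[2]|^2,\qquad E(s)=\nu[s+2]\mu[s+3]-\nu[s+3]\mu[s+2].$$
Lemma 4 yields $|E(k)|\le C^{k+1}\xi$. Moreover,
$$\frac{\nu[k+2]}{\mu[k+2]}-\frac{\nu[k+3]}{\mu[k+3]}=\frac{E(k)}{\mu[k+2]\mu[k+3]} .$$
We sum these differences and use that the $k$th moments lie in $[\Lambda^{-k},\Lambda^k]$. This gives
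$$\Big|\frac1{\nu[k]}-\frac1{\mu[k]}\Big|\le C^k\xi,\qquad k\ge2. \tag{11}$$

By (7) and (10), the series $P_\beta(z)=\sum_kN_f^{k,\beta}(0)z^k/k!$ are
$$P_0(z)=\phi(z)\phi(-z),\qquad P_1(z)=\phi'(z)\phi(-z).$$
Their coefficients satisfy $|N_f^{k,\beta}(0)|\le C^{k+1}$. By (9) and (11), on the disc $|z|\le\varrho+1$,
$$|\widetilde P_0-P_0|+|\widetilde P_1-P_1|\le\zeta:=\sum_{\beta=0}^1\sum_{k\ge0}\frac{C^{k+1}}{k!}\big(\xi+|\Delta N^{k,\beta}(0)|\big).$$
Lemma 3 and Minkowski's inequality give $\mathbb E\zeta^2\le C\epsilon^2$.

The second objective is at most $C\zeta$ at $h=f$, and hence also at $h=\widetilde f$. Let $\psi$ be the Laplace transform of $\widetilde f$. The functions $\psi$ and $\psi'$ are bounded by $C$ on the disc, so
$$\big|\phi(-z)\big(\psi'(z)\phi(z)-\psi(z)\phi'(z)\big)\big|\le C\zeta,\qquad|z|\le\varrho+1. \tag{12}$$

The function $\phi(z)\phi(-z)$ has finitely many zeros in this disc, and none at $0$. We can therefore choose a circle $|z|=r$ with $\varrho\le r\le\varrho+1$, and a segment joining it to $0$, that avoid these zeros. On this path, $|\phi(\pm z)|$ has a positive lower bound.

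The lower bound can be taken uniform in $f$. Indeed, the admissible transforms $\phi$ form a compact set under locally uniform convergence, and a path that works for one transform works for all nearby ones.

By (12), $|(\psi/\phi)'|\le C\zeta$ along the path. Since $\psi(0)=\phi(0)=1$, it follows that $|\psi-\phi|\le C\zeta$ on the circle. The maximum principle extends this bound to $|z|\le\varrho$. Taking $z=-i\omega$ completes the proof. ∎

## V. Conclusion

Unknown dilations do not increase the noise exponent of MRA when the translations are centered and independent of them. Two moments identify every signal, and $\sigma^4$ is the exact threshold. When the translations and dilations are arbitrary, the quotient (4) is a complete invariant that can be estimated by averaging.

Several questions remain. The constant $C_\delta$ in Theorem 3 comes from compactness, so we have neither an explicit accuracy rate nor an efficient algorithm at the $\sigma^4$ scale. We do not know whether the factor $\sigma^6$ in Theorem 4 can be lowered by using features that are not invariant. That theorem is also limited to one-dimensional signals with nonzero integral, although uniqueness holds in general. Finally, we have not discretized the convex programs or tested them numerically.

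## Appendix A. Proof of Lemma 2

By dilating the signal, we may assume that $\max\operatorname{supp}\mu=1$. Let $[x_-,x_+]$ be the convex hull of the support of the signal, and put $l=x_+-x_->0$. Fix $u$ and put $V=|u|+1$. Constants in this appendix may depend on the signal and on $u$. Define
$$A(v,z)=\phi(z)\phi(v-z)=\sum_{n\ge0}A_n(v)z^n,$$
$$I(v,r)=\operatorname{avg}_{|z|=r}|A(v,z)|^2=\sum_{n\ge0}|A_n(v)|^2r^{2n}.$$
We will show that $I(u,r)$ is comparable to the largest of the values $I(v,r)$, $|v|\le V$, along a sequence of radii. If the lemma failed, $I(u,r)$ would instead be negligible relative to them.

*Step 1: growth.* Writing $A$ as a double integral gives
$$|A(v,z)|\le Ce^{l|\operatorname{Re}z|},\qquad|v|\le V. \tag{13}$$

For a lower bound we use the Ahlfors–Heins theorem [18, Ch. 7], in the following form. Suppose $g\in L^1(\mathbb R)$ is nonzero and compactly supported, with $\max\operatorname{supp}g=x_0$. Then for almost every $\vartheta\in(-\pi/2,\pi/2)$,
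$$\lim_{r\to\infty}r^{-1}\log\Big|\int g(x)e^{re^{i\vartheta}x}\,dx\Big|=x_0\cos\vartheta .$$
The two factors of $A(u,z)$ have $x_0=x_+$ and $x_0=-x_-$. Hence there is a $\vartheta$ with $\cos\vartheta>1/2$ and $r^{-1}\log|A(u,re^{i\vartheta})|\to l\cos\vartheta$.

Applying Cauchy–Schwarz to the Taylor series gives $|A(u,(r-1)e^{i\vartheta})|^2\le rI(u,r)$ for $r\ge1$. Therefore
$$I(u,r)\ge e^{lr}\qquad\text{for all large }r. \tag{14}$$

*Step 2: good circles.* Put $F(z)=\phi(u-z)$. We claim that there are radii $r_j\to\infty$ such that
$$|F(z+w)|\le C|F(z)|\quad\text{whenever }|z|=r_j,\ \ |\operatorname{Re}z|\ge r_j/2,\ \ |w|\le2V. \tag{15}$$

In each of the right and left half-planes, $F$ is an exponential times a bounded holomorphic function. Let $z_k$ be its zeros, counted with multiplicity, and put $x_k=\operatorname{Re}z_k$. The Blaschke condition [19, Ch. II] and Jensen's formula give
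$$\sum_k\frac{|x_k|}{1+|z_k|^2}<\infty,\qquad\#\{k:|z_k|\le R\}\le CR\quad(R\ge1). \tag{16}$$

For dyadic $R=2^j$, let $X_R$ be the sum of $|x_k|$ over the zeros with $R/2\le|z_k|\le4R$. By (16), $\sum_jX_{2^j}4^{-j}<\infty$. Since $\sum1/j$ diverges, $X_R\log R\le R^2$ for infinitely many dyadic $R$. Fix a large such $R$, and for $r\in[R,2R]$ put
$$S(r)=\sum_k\frac{|x_k|}{(R+|z_k|)\,\big|r-|z_k|\big|}.$$

A zero outside the annulus satisfies $|r-|z_k||\ge(R+|z_k|)/3$. By (16), these zeros contribute at most $C$ to $S(r)$.

Also by (16), there is a $\delta>0$, independent of $R$, such that the set $\mathcal E$ of $r\in[R,2R]$ at distance at least $\delta$ from every $|z_k|$ has measure at least $R/2$. The contribution of the zeros inside the annulus, integrated over $\mathcal E$, is at most
$$2R^{-1}X_R\log(4R/\delta)\le CR.$$
Hence $S(r)\le C$ for some $r\in\mathcal E$. We verify (15) at this radius in the right half-plane. The left half-plane is symmetric.

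Factor $F(z)=e^{\gamma z}B(z)Q(z)$, where $\gamma$ is a constant, $B$ is a Blaschke product, and $Q$ is bounded and has no zeros [19, Ch. II]. For a suitable constant $C$, the function $U=C-\log|Q|$ is positive and harmonic. Harnack's inequality gives
$$U(z)\le\frac{C(1+|z|)^2}{\operatorname{Re}z},\qquad|\nabla U(z)|\le\frac{2U(z)}{\operatorname{Re}z}.$$
Thus $\nabla U$ is bounded in the region $\operatorname{Re}z\ge|z|/4\ge1$. For large $R$ this region contains the segment from $z$ to $z+w$, so $|Q(z+w)|\le C|Q(z)|$.

Each Blaschke factor $B_k(z)=(z-z_k)/(z+\bar z_k)$ satisfies
$$\frac{B_k(z+w)}{B_k(z)}=1+\frac{2x_kw}{(z-z_k)(z+w+\bar z_k)}.$$
Here $|z-z_k|\ge|r-|z_k||$, and for large $R$,
$$|z+w+\bar z_k|\ge\max(R/4,\ |z_k|-3R)\ge C^{-1}(R+|z_k|).$$
Taking the product over $k$ gives $|B(z+w)|\le e^{CS(r)}|B(z)|$. This proves (15).

*Step 3: comparison.* We have $A(v,z)=\phi(z)F(z+u-v)$. On the arcs where $|\operatorname{Re}z|\ge r_j/2$ we use (15), and on the remaining arcs we use (13). Together with (14), this gives
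$$I(v,r_j)\le C\,I(u,r_j)+Ce^{lr_j}\le C_1I(u,r_j),\qquad|v|\le V.$$
Put $J_n=\operatorname{avg}_{|v|=V}|A_n(v)|^2$. Averaging the last inequality over $|v|=V$ yields
$$\sum_nJ_nr_j^{2n}\le C_1I(u,r_j). \tag{17}$$

*Step 4: contradiction.* Suppose that $\int A(au,az)\,d\mu(a)=0$ for all $z$. Then $\int a^nA_n(au)\,d\mu(a)=0$ for every $n$, and so
$$A_n(u)=\frac1{\mu[n]}\int\big(A_n(u)-A_n(au)\big)a^n\,d\mu(a).$$
Cauchy's formula gives $|A_n'(v)|\le VJ_n^{1/2}$ for $|v|\le|u|$. Since $\mu$ is positive,
$$|A_n(u)|\le V^2\eta_nJ_n^{1/2},\qquad\eta_n:=\frac1{\mu[n]}\int(1-a)a^n\,d\mu(a).$$
The measures $a^nd\mu/\mu[n]$ concentrate at $1$, so $\eta_n\to0$. Choose $n_0$ such that $V^4\eta_n^2\le1/(2C_1)$ for $n\ge n_0$. By (17),
$$I(u,r_j)\le\sum_{n<n_0}|A_n(u)|^2r_j^{2n}+\tfrac12I(u,r_j).$$
Thus $I(u,r_j)$ grows at most polynomially in $r_j$. This contradicts (14). ∎

## Appendix B. Proof of Lemma 4

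The case $k=0$ follows from $D_f(0)=1$, so let $k\ge1$. Since $\|f\|_1^2\le2\Lambda^3$, the function
$$G(s)=\frac{D_f(s)}{2\Lambda^3(2\Lambda)^s}$$
satisfies $|G|\le1$ and $|G|\le|D_f|$ for $\operatorname{Re}s\ge0$.

The autocorrelation of $f$ is bounded by $\Lambda^2$, so
$$|D_f(s)-1|\le\Lambda^2\int_{|x|\le2\Lambda}\big||x|^s-1\big|\,dx.$$
Hence there is an $s_0\in(0,1)$, depending only on $\Lambda$, such that $D_f(s_0)\ge1/2$.

Consider the Poisson kernel at $s_0$ of the disc bounded by $\Gamma_k$. Relative to normalized arc length, it is at least $s_0/(2k)$. The function $\log|G|$ is subharmonic and nonpositive on this disc. Therefore
$$-C\le\log|G(s_0)|\le\frac{s_0}{2k}\operatorname{avg}_{\Gamma_k}\log|G|.$$
It follows that $\operatorname{avg}_{\Gamma_k}\log|D_f|\ge-Ck$. Finally, subharmonicity of $\log|E|$ and concavity of the logarithm give
$$\log|E(k)|\le\operatorname{avg}_{\Gamma_k}\log|D_fE|-\operatorname{avg}_{\Gamma_k}\log|D_f|\le\tfrac12\log\operatorname{avg}_{\Gamma_k}|D_fE|^2+Ck .\qquad∎$$
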